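\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathrm{E}_{\Phi}}
\newcommand{\Sel}{\mathcal{S}_{\Phi}}
\newcommand{\Leb}{\mathrm{L}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\ou}{\bar u}
\newcommand{\ox}{\bar x}
\newcommand{\oy}{\bar y}
\newcommand{\oz}{\bar z}
\newcommand{\fu}{\mathsf{u}}
\newcommand{\fv}{\mathsf{v}}
\newcommand{\fw}{\mathsf{w}}
\newcommand{\fy}{\mathsf{y}}
\newcommand{\fp}{\mathsf{p}}
\newcommand{\ff}{\mathsf{f}}
\newcommand{\dmu}{\,d\mu}

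\title{Coderivatives of Stochastic Constraint and Variational Systems\\ via Direct Penalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the coderivative estimates of Mordukhovich and P\'erez-Aros for stochastic constraint and variational systems. We minimize a quadratic penalty that depends on measurable selections through finitely many integrals only, and we pass to the limit in Fermat's rule. The proof uses no variational principle, no Leibniz rule, and no sum or chain rule of generalized differentiation. It also shows that two of the original hypotheses can be deleted: the convexity of the values of the integrand and the inner semicompactness of its selection mapping.
\end{abstract}

\section{Introduction}\label{sec:intro}

A basic question about a parametric system is how its solutions respond to changes in the parameter. For deterministic systems, the \emph{limiting coderivative} of the solution map gives a precise answer, since it characterizes both Lipschitzian stability and metric regularity \cite{m93,m06,rw}. In stochastic models the data enter through expectations, and the task is to estimate this coderivative in terms of the mappings under the integral sign.

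Mordukhovich and P\'erez-Aros \cite{mp} obtained such estimates for systems governed by the Aumann integral of a random multifunction. Their main theorem \cite[Theorem~5.2]{mp} treats \emph{stochastic variational systems} and underlies their applications to stochastic optimization. Its companion \cite[Theorem~4.2]{mp} treats \emph{stochastic constraint systems}.

The only earlier proof known to us runs through three papers. The first \cite{mp2} establishes the measurability of regular subgradient mappings, develops robust minimizers of integral functionals, and applies Ekeland's principle in $\R^n\times\Leb^1\times\Leb^1$. This yields sequential Leibniz rules with approximations in $\Leb^p$ and in $\Leb^\infty$. The second \cite{mp3} converts them into sequential and then pointwise rules for coderivatives. The third \cite{mp} imports the latter rules as its Lemma~3.3 and combines them with normal cone calculus. Along the way, the integrand is required to be convex-valued on the nonatomic part of the measure, and its selection mapping is required to be inner semicompact in the norm of $\Leb^1$.

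Our \emph{aim} is to replace this whole chain by one lemma and one passage to the limit. Three observations make this possible. First, a quadratic penalty depends on a selection through finitely many integrals, and these range over a compact set. Hence exact minimizers exist, and no variational principle is needed. Second, two different penalty parameters force the minimizers to converge uniformly in their first component. The multipliers are then given by explicit formulas, so they need not be selected measurably or corrected on small sets. Third, the quasi-Lipschitzian hypothesis of \cite{mp} can be applied on the pieces of a finite partition one at a time. This bounds the multipliers even when the selections have no limit in $\Leb^1$.

Several ingredients are borrowed. Replacing the decision vector by a measurable function and penalizing their difference is the decoupling device of Correa, Hantoute and P\'erez-Aros \cite{chp} and of \cite{mp2}; it continues work of Ioffe \cite{i} and of Lopez and Thibault \cite{lt}. The passage from approximate to exact formulas under a Lipschitz-type bound follows the general scheme of \cite{chp,mp3}. The derivation of Fritz John multipliers from quadratic penalties is that of McShane \cite{mc}, and the use of set-valued integrals to get minimizers without convexity goes back to Aumann and Perles \cite{ap}. Our partition argument is related to the result of \cite{mp3} that the quasi-Lipschitzian and locally Lipschitzian properties agree for nonatomic measures.

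Section~\ref{sec:prelim} fixes the notation and states the four classical facts on which the proof rests. Section~\ref{sec:normals} contains the entire argument, carried out for a general expected-integral constraint. In Section~\ref{sec:systems} we obtain the two theorems of \cite{mp} by specifying the constraint. Section~\ref{sec:appl} recovers the limiting coderivative Leibniz rule and the stability result \cite[Theorem~3.4]{mp} as consequences.

\section{Preliminaries from variational analysis and measure theory}\label{sec:prelim}

Finite-dimensional spaces carry the Euclidean norm. We write $\B_\rho(u)$ for a closed ball and $\B$ for the closed unit ball.

\subsection{Normals and coderivatives}

A vector $u^*$ belongs to the \emph{regular normal cone} $\widehat N(\ou;C)$ to a set $C\subseteq\R^d$ at $\ou\in C$ if $\langle u^*,u-\ou\rangle\le o(\|u-\ou\|)$ for $u\in C$. The \emph{limiting normal cone} $N(\ou;C)$ consists of the limits of vectors $u_k^*\in\widehat N(u_k;C)$ with $u_k\in C$ and $u_k\to\ou$. The \emph{limiting coderivative} of $F\colon\R^d\rightrightarrows\R^m$ at $(u,y)\in\gph F$ is
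\[
D^*F(u,y)(y^*):=\big\{u^*\;\big|\;(u^*,-y^*)\in N\big((u,y);\gph F\big)\big\},
\]
and the \emph{regular coderivative} $\widehat D^*F$ is defined in the same way from $\widehat N$. We use the following description of regular normals, which holds for an arbitrary set $C$.

\begin{itemize}
\item[\bf(F1)] \emph{Normals as gradients} \cite[Theorem~6.11]{rw}. If a differentiable function $h$ has a local minimum relative to $C$ at $u$, then $-\nabla h(u)\in\widehat N(u;C)$. Conversely, each element of $\widehat N(u;C)$ equals $-\nabla h(u)$ for some $h\in\mathcal C^1(\R^d)$ whose unique global minimizer over $C$ is $u$.
\end{itemize}

\subsection{Random multifunctions and their integrals}

Let $(T,\mathcal A,\mu)$ be a complete finite measure space. Sans-serif letters denote measurable vector functions on $T$. A \emph{selection} of a multifunction on $T$ is a measurable function that belongs to it almost everywhere, and the \emph{Aumann integral} is the set of integrals of integrable selections. We need three facts about integration.

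\begin{itemize}
\item[\bf(F2)] \emph{Pointwise minimization} \cite[Theorem~14.60]{rw}. Let $\Gamma\colon T\rightrightarrows\R^s$ be measurable with closed values. Let $g_t(\xi)$ be measurable in $t$ and continuous in $\xi$, with $|g_t|$ bounded on $\Gamma(t)$ by an integrable function of $t$. If $\ff$ minimizes $\int_Tg_t(\ff(t))\dmu$ among the selections of $\Gamma$, then $\ff(t)$ minimizes $g_t$ over $\Gamma(t)$ for a.e.\ $t$.

\item[\bf(F3)] \emph{Fatou's lemma in several dimensions} \cite{art}; see also \cite{au,sch}. Let $\ff_k\colon T\to\R^s$ be dominated by one integrable function, and let $\int_T\ff_k\dmu\to\xi$. Then there is an integrable $\ff$ with $\int_T\ff\dmu=\xi$ such that $\ff(t)$ is a cluster point of $\{\ff_k(t)\}$ for a.e.\ $t$.

\item[\bf(F4)] \emph{Atoms} \cite[Section~1.12]{bog}. A finite measure has at most countably many atoms up to null sets, and a measurable vector function is a.e.\ constant on each of them. For every $\varepsilon>0$ the space has a finite measurable partition in which each set is an atom or has measure at most $\varepsilon$.
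\end{itemize}

A mapping $\Phi\colon T\times\R^d\rightrightarrows\R^m$ is a \emph{set-valued normal integrand} if $t\mapsto\gph\Phi_t$ is measurable with closed values, where $\Phi_t:=\Phi(t,\cdot)$. Its \emph{expected-integral multifunction} and its \emph{selection mapping} are
\[
\E(u):=\int_T\Phi_t(u)\dmu,\qquad
\Sel(u,y):=\Big\{\fy\in\Leb^1(T,\R^m)\;\Big|\;\fy(t)\in\Phi_t(u)\text{ a.e.},\ \int_T\fy\dmu=y\Big\}.
\]
As in \cite{mp}, we assume \emph{integrable boundedness} near the reference point $\ou$: for some $\rho>0$ and $\kappa\in\Leb^1(T,\R)$,
\begin{equation}\label{bound}
\Phi_t(u)\subseteq\kappa(t)\B\quad\text{for all }u\in U:=\B_\rho(\ou)\text{ and }t\in T.
\end{equation}
Enlarging $\kappa$, we always take $\kappa\ge1$. The only other hypothesis on $\Phi$ is the following one from \cite{mp3} and \cite[Definition~3.1(ii)]{mp}.

\begin{definition}\label{def:ql}
Let $\fw\in\Sel(\ou,\oy)$. The integrand $\Phi$ is \emph{integrably quasi-Lipschitzian} around $(\ou,\fw)$ if there are $\eta>0$ and $\ell\in\Leb^1(T,\R_+)$ such that
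\begin{equation}\label{ql}
D^*\Phi_t\big(\fu(t),\fv(t)\big)\big(\fy^*(t)\big)\subseteq\ell(t)\|\fy^*(t)\|\B\quad\text{a.e.}
\end{equation}
whenever $\fy^*\in\Leb^\infty(T,\R^m)$, $\|\fu-\ou\|_\infty\le\eta$, $\|\fv-\fw\|_1\le\eta$, and $\fv(t)\in\Phi_t(\fu(t))$ a.e.
\end{definition}

\section{Normals to sets defined by expected-integral constraints}\label{sec:normals}

The graphs of both solution maps studied in \cite{mp} have the form
\begin{equation}\label{M}
M:=\big\{u\in\R^d\;\big|\;(u,y)\in\Omega\text{ for some }y\in\E(u)\big\}
\end{equation}
with a closed set $\Omega\subseteq\R^d\times\R^m$. Throughout this section, $\ou\in M$ and $\Phi$ is a set-valued normal integrand satisfying \eqref{bound}. We put
\[
\Gamma(t):=\gph\Phi_t\cap(U\times\R^m),\qquad c:=\int_T\kappa\dmu.
\]
The multifunction $\Gamma$ is measurable with compact values. The first result produces approximate multipliers and needs no Lipschitzian assumption.

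\begin{lemma}\label{lem}
For every $u^*\in N(\ou;M)$ there are points $(u_k,y_k)\in\Omega$, vectors $(r_k,y_k^*)$, selections $(\fu_k,\fv_k)$ of $\Gamma$, and functions $\fp_k\in\Leb^1(T,\R^d)$ such that
\begin{gather}
(r_k,y_k^*)\in\widehat N\big((u_k,y_k);\Omega\big),\qquad
\fp_k(t)\in\widehat D^*\Phi_t\big(\fu_k(t),\fv_k(t)\big)(y_k^*)\ \text{ a.e.},\label{incl}\\
u_k\to\ou,\qquad\|\fu_k-u_k\|_\infty\to0,\qquad\int_T\fv_k\dmu-y_k\to0,\qquad r_k+\int_T\fp_k\dmu\to u^*.\label{conv}
\end{gather}
\end{lemma}

\begin{proof}
By the definition of $N(\ou;M)$ and a diagonal choice, it suffices to prove the assertion with $(\ou,u^*)$ in \eqref{conv} replaced by any $(u_0,u_0^*)$ such that $u_0\in M\cap\inte U$ and $u_0^*\in\widehat N(u_0;M)$. By (F1) there is $h\in\mathcal C^1(\R^d)$ with $h(u_0)=0$, $\nabla h(u_0)=-u_0^*$, and $h>0$ on $M\setminus\{u_0\}$. Choose $y_0$ and $\fv_0\in\Sel(u_0,y_0)$ with $(u_0,y_0)\in\Omega$. For $k=1,2,\ldots$ we minimize
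\[
J_k(u,y,\fu,\fv):=h(u)+\frac{k^2}{2}\int_T\kappa\|\fu-u\|^2\dmu+\frac k2\Big\|\int_T\fv\dmu-y\Big\|^2
\]
over the \emph{admissible} quadruples, in which $(u,y)\in\Omega$, $u\in U$, and $(\fu,\fv)$ is a selection of $\Gamma$.

\smallskip\noindent\emph{Step 1: minimizers exist and $u_k\to u_0$.}
Expanding the square shows that both penalty terms are continuous functions of $u$, $y$, and the vector
\[
\sigma(\fu,\fv):=\int_T\big(\kappa\fu,\ \kappa\|\fu\|^2,\ \fv\big)\dmu\in\R^{d+1+m}.
\]
The range of $\sigma$ is bounded. It is also closed: if $\sigma(\fu_j,\fv_j)\to\xi$, then (F3) gives a pointwise cluster function $(\ff^1,\ff^2,\ff^3)$ of the integrands with integral $\xi$, and $(\ff^1/\kappa,\ff^3)$ is a selection of $\Gamma$ that $\sigma$ maps to $\xi$. Since $U$ is compact and $J_k$ is coercive in $y$, a minimizer $(u_k,y_k,\fu_k,\fv_k)$ exists.

The minimum is at most $J_k(u_0,y_0,u_0,\fv_0)=0$, and $h$ is bounded on $U$. Therefore
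\[
h(u_k)\le0,\qquad\int_T\kappa\|\fu_k-u_k\|^2\dmu\to0,\qquad\int_T\fv_k\dmu-y_k\to0.
\]
Each cluster point of the bounded sequence $(u_k,y_k,\sigma(\fu_k,\fv_k))$ thus comes from an admissible quadruple with $h(u)\le0$, $\fu=u$ a.e., and $\int_T\fv\dmu=y$. The last two relations give $u\in M$, and then the first gives $u=u_0$. Hence $u_k\to u_0$.

\smallskip\noindent\emph{Step 2: the selections are pointwise minimizers.}
Define
\begin{gather*}
\fp_k:=k^2\kappa\,(u_k-\fu_k),\qquad y_k^*:=k\Big(\int_T\fv_k\dmu-y_k\Big),\\
g_t^k(a,b):=\frac{k^2\kappa(t)}2\|a-u_k\|^2+\langle y_k^*,b-\fv_k(t)\rangle+\frac{kc}{2\kappa(t)}\|b-\fv_k(t)\|^2.
\end{gather*}
On $\Gamma(t)$ the function $|g_t^k|$ is at most $\kappa(t)$ times a constant depending on $k$. Expand the last term of $J_k$ around $\fv_k$ and use the Cauchy--Schwarz inequality $\|\int_T(\fv-\fv_k)\dmu\|^2\le c\int_T\kappa^{-1}\|\fv-\fv_k\|^2\dmu$. For every selection $(\fu,\fv)$ of $\Gamma$ this gives
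\[
0\le J_k(u_k,y_k,\fu,\fv)-J_k(u_k,y_k,\fu_k,\fv_k)\le\int_T\big[g_t^k(\fu(t),\fv(t))-g_t^k(\fu_k(t),\fv_k(t))\big]\dmu.
\]
By (F2), the point $(\fu_k(t),\fv_k(t))$ minimizes $g_t^k$ over $\Gamma(t)$ for a.e.\ $t$. Compare it with $(u_0,\fv_0(t))$, use $\|\fv_0(t)-\fv_k(t)\|\le2\kappa(t)$, and divide by $k^2\kappa(t)/2$ to get
\[
\|\fu_k(t)-u_k\|^2\le\|u_0-u_k\|^2+\frac{4\|y_k^*\|}{k^2}+\frac{4c}{k}\quad\text{a.e.}
\]
Since $y_k^*/k\to0$ by Step~1, we obtain $\|\fu_k-u_k\|_\infty\to0$.

\smallskip\noindent\emph{Step 3: Fermat's rule.}
For large $k$, the point $u_k$ and almost all the points $\fu_k(t)$ lie in $\inte U$, so the restriction to $U$ is inactive. Apply (F1) to $J_k(\cdot,\cdot,\fu_k,\fv_k)$ on $\Omega$ and to $g_t^k$ on $\gph\Phi_t$. Their negative gradients at the minimizers are $(r_k,y_k^*)$ and $(\fp_k(t),-y_k^*)$, where $r_k:=-\nabla h(u_k)-\int_T\fp_k\dmu$. This proves \eqref{incl}. The last limit in \eqref{conv} holds because $-\nabla h(u_k)\to u_0^*$.
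\end{proof}

Passing to the limit gives a multiplier rule of Fritz John type.

\begin{theorem}\label{thm:fj}
Suppose that $\Phi$ is integrably quasi-Lipschitzian around $(\ou,\fy)$ for every pair $(\oy,\fy)$ with
\begin{equation}\label{pairs}
(\ou,\oy)\in\Omega\quad\text{and}\quad\fy\in\Sel(\ou,\oy).
\end{equation}
Then for each $u^*\in N(\ou;M)$ there are a pair $(\oy,\fy)$ satisfying \eqref{pairs}, a nonzero pair $(\lambda,y^*)\in\{0,1\}\times\R^m$, and a vector $p\in\R^d$ such that
\begin{equation}\label{fj}
p\in\int_TD^*\Phi_t\big(\ou,\fy(t)\big)(y^*)\dmu,\qquad(\lambda u^*-p,\,y^*)\in N\big((\ou,\oy);\Omega\big).
\end{equation}
\end{theorem}

\begin{proof}
Take the sequences from Lemma~\ref{lem} and recall that $\|\fv_k(t)\|\le\kappa(t)$ a.e. Using (F4), pass to a subsequence along which $y_k$ tends to some $\oy$ and $\fv_k$ converges a.e.\ on every atom. Then $(\ou,\oy)\in\Omega$ and $\int_T\fv_k\dmu\to\oy$.

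\smallskip\noindent\emph{Step 1: the multipliers are dominated.}
By (F3) there is a pointwise cluster function $\fw$ of $\{\fv_k\}$ with integral $\oy$. Since $\gph\Phi_t$ is closed and $\|\fu_k-\ou\|_\infty\to0$, we have $\fw\in\Sel(\ou,\oy)$. Let $\eta$ and $\ell$ correspond to $\fw$ in Definition~\ref{def:ql}. The measure $\kappa\dmu$ has the same atoms as $\mu$. So (F4) splits $T$ into finitely many sets $A$, each of which is an atom or satisfies $\int_A2\kappa\dmu\le\eta$. On an atom we have $\fv_k\to\fw$. In either case, $\int_A\|\fv_k-\fw\|\dmu\le\eta$ for large $k$.

For large $k$ we may therefore apply \eqref{ql} to the pair that equals $(\fu_k,\fv_k)$ on $A$ and $(\ou,\fw)$ outside $A$. Doing this for each of the finitely many sets $A$ and using \eqref{incl}, we get
\begin{equation}\label{dom}
\|\fp_k(t)\|\le\ell(t)\|y_k^*\|\quad\text{for a.e.\ }t\in T\text{ and all large }k.
\end{equation}

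\smallskip\noindent\emph{Step 2: passage to the limit.}
Put $\lambda_k:=1/(1+\|y_k^*\|)$, so that $\|\lambda_k\fp_k(t)\|\le\ell(t)$ by \eqref{dom}. Along a subsequence,
\[
\lambda_k\to\lambda,\qquad\lambda_ky_k^*\to y^*,\qquad\int_T\lambda_k\fp_k\dmu\to p,\qquad\text{where }\lambda+\|y^*\|=1.
\]
Then $\lambda_kr_k\to\lambda u^*-p$ by \eqref{conv}. Applying (F3) to $(\fv_k,\lambda_k\fp_k)$ gives a pointwise cluster function $(\fy,\fp)$ with integral $(\oy,p)$, and $\fy\in\Sel(\ou,\oy)$ as before. Multiply the normals in \eqref{incl} by $\lambda_k$. The definition of the limiting normal cone now yields
\[
(\lambda u^*-p,\,y^*)\in N\big((\ou,\oy);\Omega\big)\quad\text{and}\quad\fp(t)\in D^*\Phi_t\big(\ou,\fy(t)\big)(y^*)\ \text{ a.e.},
\]
where the second limit is taken along a subsequence depending on $t$. This proves \eqref{fj}. If $\lambda=0$, then $\|y^*\|=1$. Otherwise we divide $(\lambda,y^*,p)$ by $\lambda$.
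\end{proof}

\section{Coderivatives of stochastic constraint and variational systems}\label{sec:systems}

In this section $u=(x,z)\in\R^n\times\R^q$, where $x$ is the parameter and $z$ is the decision variable. We fix a set-valued normal integrand $\Phi\colon T\times\R^n\times\R^q\rightrightarrows\R^m$ that satisfies \eqref{bound} at $\ou=(\ox,\oz)$.

\subsection{Constraint systems}

For closed sets $\mathcal K\subseteq\R^m$ and $\mathcal O\subseteq\R^n\times\R^q$, let
\[
F(x):=\big\{z\in\R^q\;\big|\;\E(x,z)\cap\mathcal K\ne\emptyset,\ (x,z)\in\mathcal O\big\}.
\]
The next statement is \cite[Theorem~4.2]{mp} with the convexity and inner semicompactness hypotheses deleted.

\begin{theorem}\label{thm:cs}
Let $(\ox,\oz)\in\gph F$. For all $\oy\in\E(\ox,\oz)\cap\mathcal K$ and $\fy\in\Sel(\ox,\oz,\oy)$, assume that $\Phi$ is integrably quasi-Lipschitzian around $(\ox,\oz,\fy)$ and that
\begin{gather}
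\Big[0\in\int_TD^*\Phi_t\big(\ox,\oz,\fy(t)\big)(y^*)\dmu,\quad y^*\in N(\oy;\mathcal K)\Big]\Longrightarrow y^*=0,\label{qc1}\\
\Big[\bigcup_{y^*\in N(\oy;\mathcal K)}\int_TD^*\Phi_t\big(\ox,\oz,\fy(t)\big)(y^*)\dmu\Big]\cap\big[-N\big((\ox,\oz);\mathcal O\big)\big]=\{0\}.\label{qc2}
\end{gather}
Then, given $z^*\in\R^q$ and $x^*\in D^*F(\ox,\oz)(z^*)$, there are $\oy\in\E(\ox,\oz)\cap\mathcal K$, $\fy\in\Sel(\ox,\oz,\oy)$, and $y^*\in N(\oy;\mathcal K)$ with
\[
(x^*,-z^*)\in\int_TD^*\Phi_t\big(\ox,\oz,\fy(t)\big)(y^*)\dmu+N\big((\ox,\oz);\mathcal O\big).
\]
\end{theorem}

\begin{proof}
For $\Omega:=\mathcal O\times\mathcal K$, the set \eqref{M} is $\gph F$. Apply Theorem~\ref{thm:fj} to $u^*:=(x^*,-z^*)$. The components of a normal to a product are normal to the factors, so \eqref{fj} gives $\lambda u^*-p\in N(\ou;\mathcal O)$ and $y^*\in N(\oy;\mathcal K)$. If $\lambda=0$, then $p=0$ by \eqref{qc2} and $y^*=0$ by \eqref{qc1}, which is impossible. Thus $\lambda=1$, as required.
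\end{proof}

\subsection{Variational systems}

For a multifunction $G\colon\R^n\times\R^q\rightrightarrows\R^m$ with closed graph, let
\[
S(x):=\big\{z\in\R^q\;\big|\;0\in\E(x,z)+G(x,z)\big\}.
\]
We now obtain the main theorem \cite[Theorem~5.2]{mp}, with the same two hypotheses deleted.

\begin{theorem}\label{thm:vs}
Let $(\ox,\oz)\in\gph S$ and $Y:=(-G(\ox,\oz))\cap\E(\ox,\oz)$. For all $\oy\in Y$ and $\fy\in\Sel(\ox,\oz,\oy)$, assume that $\Phi$ is integrably quasi-Lipschitzian around $(\ox,\oz,\fy)$ and that $y^*=0$ is the only solution of the adjoint generalized equation
\begin{equation}\label{adj}
0\in\int_TD^*\Phi_t\big(\ox,\oz,\fy(t)\big)(y^*)\dmu+D^*G(\ox,\oz,-\oy)(y^*).
\end{equation}
Then, given $z^*\in\R^q$ and $x^*\in D^*S(\ox,\oz)(z^*)$, there are $\oy\in Y$, $\fy\in\Sel(\ox,\oz,\oy)$, and $y^*\in\R^m$ with
\begin{equation}\label{est}
(x^*,-z^*)\in\int_TD^*\Phi_t\big(\ox,\oz,\fy(t)\big)(y^*)\dmu+D^*G(\ox,\oz,-\oy)(y^*).
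\end{equation}
\end{theorem}

\begin{proof}
For $\Omega:=\{(u,y)\mid-y\in G(u)\}$, the set \eqref{M} is $\gph S$. Apply Theorem~\ref{thm:fj} to $u^*:=(x^*,-z^*)$. Since $\Omega$ is the image of $\gph G$ under the reflection $(u,y)\mapsto(u,-y)$, the second inclusion in \eqref{fj} says that $\lambda u^*-p\in D^*G(\ou,-\oy)(y^*)$. If $\lambda=0$, then $y^*$ is a nonzero solution of \eqref{adj}. Thus $\lambda=1$, which gives \eqref{est}.
\end{proof}

\section{Applications to expected-integral multifunctions}\label{sec:appl}

The proofs of the main results are complete. In this last section we note that the Leibniz rule \cite[Lemma~3.3(iii)]{mp}, from which the original proofs start, is a special case of Theorem~\ref{thm:vs}. Recall that a multifunction $H$ is \emph{Lipschitz-like} around $(\ox,\oy)\in\gph H$ if $H(x)\cap V\subseteq H(x')+L\|x-x'\|\B$ for some $L\ge0$, some neighborhood $V$ of $\oy$, and all $x,x'$ near $\ox$. By the Mordukhovich criterion \cite{m93}, \cite[Theorem~9.40]{rw}, this is equivalent to $D^*H(\ox,\oy)(0)=\{0\}$ when $\gph H$ is locally closed at $(\ox,\oy)$.

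\begin{corollary}\label{cor}
Let $\Phi\colon T\times\R^n\rightrightarrows\R^m$ be a set-valued normal integrand satisfying \eqref{bound} at $\ox$, and let $\oy\in\E(\ox)$. If $\Phi$ is integrably quasi-Lipschitzian around $(\ox,\fy)$ for every $\fy\in\Sel(\ox,\oy)$, then
\begin{equation}\label{leib}
D^*\E(\ox,\oy)(y^*)\subseteq\bigcup_{\fy\in\Sel(\ox,\oy)}\int_TD^*\Phi_t\big(\ox,\fy(t)\big)(y^*)\dmu\quad\text{for all }y^*\in\R^m,
\end{equation}
and $\E$ is Lipschitz-like around $(\ox,\oy)$.
\end{corollary}

\begin{proof}
Regard $\Phi_t$ as a mapping of $(x,z)\in\R^n\times\R^m$ that does not depend on $z$. Put $G(x,z):=\{-z\}$ and $\oz:=\oy$, so that $S=\E$. The $z$-component of the right-hand sides of \eqref{adj} and \eqref{est} is $-y^*$. Hence \eqref{adj} forces $y^*=0$, and \eqref{est} gives $z^*=y^*$ and \eqref{leib}. By \eqref{ql}, the right-hand side of \eqref{leib} is $\{0\}$ for $y^*=0$. The set $\gph\E\cap(U\times\R^m)$ is closed by (F3), so the Mordukhovich criterion applies.
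\end{proof}

This contains both cases of \cite[Theorem~3.4]{mp}. Case~(a) there assumes the hypotheses of Corollary~\ref{cor} together with convexity and inner semicompactness. Case~(b) assumes that $\Phi$ is \emph{integrably locally Lipschitzian}, i.e., that $\Phi_t(x)\subseteq\Phi_t(x')+\ell(t)\|x-x'\|\B$ for a.e.\ $t$ and all $x,x'\in\B_\eta(\ox)$, with $\ell$ integrable. A Lipschitz constant bounds the norm of the coderivative \cite[Theorem~1.44]{m06}. Thus Definition~\ref{def:ql} holds in that case for every selection, with radius $\eta/2$.

Finally, we check that inner semicompactness does not follow from the remaining hypotheses on $\Phi$, so deleting it enlarges the class of integrands covered. At $(\ox,\oy)$ this property requires that, for every sequence $(x_k,y_k)\to(\ox,\oy)$ in $\gph\E$, some choice of $\fy_k\in\Sel(x_k,y_k)$ has a subsequence converging in the norm of $\Leb^1$.

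\begin{example}
Let $T=[0,2\pi]$ with Lebesgue measure. Put $\theta_t(x):=x^2\sin(t/x)$ for real $x\ne0$, $\theta_t(0):=0$, and
\[
\Phi_t(x):=\big\{\big(s,\,s\theta_t(x)\big)\;\big|\;|s|\le1\big\}.
\]
On $[-1,1]$ these mappings are convex-valued, uniformly bounded, and Lipschitzian with constant $2+2\pi$. Hence Corollary~\ref{cor} applies at $\ox=0$, $\oy=(0,0)$. Take $x_k:=1/k$ and $y_k:=(0,4/k^2)$. Since $\int_T|\sin kt|\,dt=4$, the set $\Sel(x_k,y_k)$ has exactly one element, whose first component is $\operatorname{sign}(\sin kt)$. These functions tend weakly to zero in $\Leb^1$ and have norm $2\pi$, so no subsequence converges in norm. Thus $\Sel$ is not inner semicompact at $(\ox,\oy)$.
\end{example}

\end{document}
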